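# EFFICIENT AND LIPSCHITZ STABLE THRESHOLDING DECODERS FOR COMPRESSED SENSING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The recovery theorem of Blumensath and Davies bounds the distance between the output of Iterative Hard Thresholding (IHT) and the signal. It does not make the estimates from two nearby measurement vectors correspondingly close, and IHT is in fact discontinuous. We strengthen the guarantee to a global Lipschitz bound, with a constant independent of the dimensions and the sparsity, while keeping a logarithmic iteration count. For every matrix with $\delta_{2K}<1$, any decoder with the classical guarantee can be converted into a Lipschitz decoder by logarithmically many thresholding steps. For $\delta_{3K}<\sqrt{2/5}$, a range containing the best published one for IHT, a one-line iteration is Lipschitz with explicit constants. We also prove that our trade-off between stability and output sparsity is optimal.

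**Index Terms**— Compressed Sensing, Iterative Hard Thresholding, Lipschitz Stability

## 1. INTRODUCTION

Let $x\in\mathbb R^N$ be observed as $y=\Phi x+e$, where $\Phi\in\mathbb R^{M\times N}$. Write $\Sigma_s$ for the set of vectors with at most $s$ non-zero entries and $\|\cdot\|$ for the Euclidean norm. The standard guarantees for a decoder $\Delta:\mathbb R^M\to\mathbb R^N$, including the one for IHT in [1], rest on an inequality of the form

$$\|\Delta(y)-w\|\le L\|y-\Phi w\|\qquad\text{for all }y\in\mathbb R^M,\ w\in\Sigma_K. \tag{1}$$

This compares $y$ only with noiseless measurements of exactly sparse vectors. It allows an arbitrarily small change in $y$ to move the estimate by as much as the whole reconstruction error. We ask instead for

$$\Delta(\Phi w)=w\ \ (w\in\Sigma_K),\qquad \|\Delta(y)-\Delta(y')\|\le L\|y-y'\|\ \ (y,y'\in\mathbb R^M). \tag{2}$$

Inequality (1) is the special case $y'=\Phi w$. Property (2) gives more. For example, under white Gaussian noise of variance $\sigma^2$, the Poincaré inequality shows that every coordinate of the estimate has variance at most $L^2\sigma^2$, whatever the signal.

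Decoders satisfying (2) are known to exist by Lipschitz extension [2], but that argument provides no efficient algorithm. We show that computing a decoder with property (2) is essentially no harder than computing one with property (1). Section 3 reviews earlier results, section 4 states the new ones, and section 5 contains the main proofs.

## 2. THEORETICAL PRELIMINARIES

### 2.1. Conditions on $\Phi$

We assume $3K\le N$. The restricted isometry constant $\delta_s$ is the least number such that

$$(1-\delta_s)\|v\|^2\le\|\Phi v\|^2\le(1+\delta_s)\|v\|^2\qquad(v\in\Sigma_s).$$

It follows that

$$\|((I-\Phi^T\Phi)v)_A\|\le\delta_s\|v\|\qquad\text{whenever }|A\cup\operatorname{supp}v|\le s. \tag{3}$$

We let $U\le\sqrt{1+\delta_{2K}}$ denote the maximum of $\|\Phi v\|$ over unit vectors in $\Sigma_{2K}$.

### 2.2. Best $K$ term approximations

Let $H_K$ retain $K$ entries of largest magnitude and set the others to zero. Put $x_K=H_K(x)$ and

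$$\mathcal E=\|x-x_K\|+\frac{\|x-x_K\|_1}{\sqrt K}+\|e\|,\qquad d(y)=\min_{w\in\Sigma_K}\|y-\Phi w\|.$$

The function $d$ is 1-Lipschitz. We call a minimiser $w$ a *best fit* to $y$.

**Lemma 1** (Needell and Tropp [3]). *We have $\|y-\Phi x_K\|\le\max(1,U)\,\mathcal E$.*

Thus (1), and hence (2), implies

$$\|\Delta(y)-x\|\le\big(1+L\max(1,U)\big)\,\mathcal E. \tag{4}$$

## 3. HARD THRESHOLDING, BASIS PURSUIT AND LIPSCHITZ EXTENSION

### 3.1. Iterative Hard Thresholding

IHT starts at zero and repeats $x^{[n+1]}=H_K(x^{[n]}+\Phi^T(y-\Phi x^{[n]}))$.

**Theorem 2** ([1, Theorem 5]). *Suppose $(1-\beta)\|v\|^2\le\|\Phi v\|^2\le\|v\|^2$ on $\Sigma_{3K}$, with $\beta<1/\sqrt{32}$. Then IHT reaches an error of at most $6\mathcal E$ within $\lceil\log_2(\|x_K\|/\mathcal E)\rceil$ iterations.*

The best published condition of order $3K$ for IHT that we know of is $\delta_{3K}<1/\varphi\approx0.618$, where $\varphi=(1+\sqrt5)/2$. It is due to Zhao and Luo and comes from the following estimate.

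**Lemma 3** ([4, Lemma 2.2]; see also [5]). *If $w\in\Sigma_K$ and $A=\operatorname{supp}w\cup\operatorname{supp}H_K(a)$, then $\|H_K(a)-w\|\le\varphi\|(a-w)_A\|$.*

No bound on the isometry constants makes IHT continuous. Already for $\Phi=I$, its output is $H_K(y)$.

### 3.2. Basis Pursuit De-Noising

This method minimises $\|u\|_1$ subject to $\|y-\Phi u\|\le\nu$.

**Theorem 4** (Cai and Zhang [6]). *Suppose $\delta_{2K}<1/\sqrt2$ or $\delta_{3K}<\sqrt{2/3}$. If $w\in\Sigma_K$ and $\|y-\Phi w\|\le\nu$, then every minimiser is within $C\nu$ of $w$, where $C$ depends only on the isometry constant.*

These conditions do not control its Lipschitz constant. Take $N$ even, orthonormal vectors $b,b'$ with entries $\pm N^{-1/2}$, and $0<t<1$. Regard $\Phi=I-(1-t)bb^T-b'b'^T$ as a map onto its $(N-1)$-dimensional range. Then $\delta_s\le2s/N$. At $y=\nu b$ the minimiser is zero. At $y=2\nu b$ every feasible $u$ has $t\langle b,u\rangle\ge\nu$. The Lipschitz constant is therefore at least $1/t$, which is arbitrarily large. Local Lipschitz bounds for the related Lasso, under assumptions on its solution, are given in [7].

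### 3.3. Lipschitz extension

The closest earlier work is that of Cohen, DeVore, Petrova and Wojtaszczyk [2], who obtain stable decoders by extending the inverse of $\Phi$ from $\Phi\Sigma_K$ to $\mathbb R^M$. If $\delta_{2K}<1$, Kirszbraun's theorem gives (2) with $L=(1-\delta_{2K})^{-1/2}$. The extension involves constraints from all $\binom NK$ supports and comes with no efficient evaluation procedure.

## 4. LIPSCHITZ STABLE THRESHOLDING

Let $a_1^*\ge a_2^*\ge\dots$ be the sorted magnitudes of the entries of $a$. For $1\le m\le K$ define

$$\lambda(a)=\frac1m\sum_{i=K+1}^{K+m}a_i^*,\qquad T_m(a)_i=\operatorname{sgn}(a_i)\,(|a_i|-\lambda(a))_+ .$$

The map $T_m$ is continuous, fixes every point of $\Sigma_K$, and takes values in $\Sigma_{K+m-1}$. It can be evaluated in $O(N)$ operations by selection.

By a *step* we mean at most one application each of $\Phi$ and $\Phi^T$, together with $O(N)$ further operations. This is the cost of an IHT iteration.

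### 4.1. Main Results

The first theorem needs only $\delta_{2K}<1$. Up to scaling, this is necessary for $K$-sparse vectors to be identifiable at all.

**Theorem 5.** *For $0\le\delta<1$ and $C_0\ge1$ there is a constant $C=C(\delta,C_0)$ with the following property. For every $\Phi$ with $\delta_{2K}\le\delta$ and every $1\le m\le K$, there is a map $\Delta:\mathbb R^M\to\Sigma_{K+m-1}$ such that:*

*(a) $\Delta$ satisfies (2), and hence (4), with $L=C\sqrt{K/m}$.*

*(b) Given $y$, a tolerance $\tau>0$ and any $z\in\Sigma_K$ with*

$$\|y-\Phi z\|\le C_0\,d(y)+\tau, \tag{5}$$

*a vector in $\Sigma_{K+m-1}$ within $L\tau$ of $\Delta(y)$ can be computed in at most $C\log(2+\|y-\Phi z\|/\tau)$ steps.*

The map $\Delta$ does not depend on $z$. The procedure in (b) therefore removes, up to the tolerance, all discontinuities and arbitrary choices of the algorithm that supplied $z$. Any decoder satisfying (1) supplies a suitable $z$ after an application of $H_K$.

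**Corollary 6.** *If $\delta_{3K}<1/\varphi$, there is a decoder satisfying (2) that can be evaluated to accuracy $\tau$, for every $y$, by IHT followed by post-processing, in $O(\log(2+\|y\|/\tau))$ steps in total. Under either hypothesis of Theorem 4, the same holds with the IHT iterations replaced by that many Basis Pursuit De-Noising problems. Both $L$ and the implied constants depend only on the isometry constant.*

In the range where IHT is known to work, and slightly beyond it, there is a direct construction with explicit constants.

**Theorem 7.** *Suppose $\delta_{3K}<\sqrt{2/5}\approx0.632$. Put*

$$m=\lceil2K/3\rceil,\qquad\rho=\sqrt{5/2}\;\delta_{3K},\qquad L=\frac{\sqrt{5/2}\;U}{1-\rho},$$

*and iterate*

$$x^{[0]}=0,\qquad x^{[n+1]}=T_m\big(x^{[n]}+\Phi^T(y-\Phi x^{[n]})\big). \tag{6}$$

*Each iterate has fewer than $5K/3$ non-zero entries. For all $n$, all $y,y'$ and all $w\in\Sigma_K$,*

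$$\|x^{[n]}(y)-x^{[n]}(y')\|\le L\|y-y'\|, \tag{7}$$

$$\|x^{[n]}(y)-w\|\le\rho^n\|w\|+L\|y-\Phi w\|. \tag{8}$$

*Moreover, $\|x^{[n]}(y)-\Delta(y)\|\le\rho^nL\|y\|$ for a decoder $\Delta$ satisfying (2) with this $L$.*

### 4.2. Comparison to earlier guarantees

Under the hypothesis of Theorem 2 we have $U\le1$, $\rho<0.28$ and $L<2.2$. By (8) and Lemma 1, iteration (6) reaches an error of at most $4.2\,\mathcal E$ as soon as $n\ge0.55\log_2(\|x_K\|/\mathcal E)$. Every iterate is also a 2.2-Lipschitz function of the data. Relative to [4], the factor $\varphi$ in the rate and in the noise constant becomes $\sqrt{5/2}$. The substantive gain is (7), which is false for IHT.

Relative to [2], we obtain efficient evaluation and sparse output. To our knowledge, efficient decoders satisfying (2) with a dimension-free constant were not previously available under a restricted isometry hypothesis alone.

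Theorem 5 applies to every matrix for which (5) can be achieved efficiently. This generality has two costs. The constant $C$ from our proof is exponential in a power of $C_0/(1-\delta)$, so the theorem is a structural result rather than a practical bound. Also, the finite computation approximates a Lipschitz map, whereas in Theorem 7 each iterate is itself Lipschitz.

### 4.3. Optimality of the Main Results

Unlike IHT, our decoders use more than $K$ non-zero entries to obtain a bounded $L$. Continuity alone forces this.

**Theorem 8.** *Let $1\le m\le K$. If $\Delta:\mathbb R^M\to\Sigma_{K+m-1}$ is continuous and satisfies (1), then $LU\ge\sqrt{1+K/m}$.*

*Proof.* Put $\ell=K+m$ and identify $\mathbb R^\ell$ with the first $\ell$ coordinates. For $a\in\mathbb R^\ell$, let $G(a)$ be the restriction of $\Delta(\Phi a)$ to these coordinates. The vector $G(a)$ always has a zero entry.

Fix $\gamma>0$, and compose $a\mapsto a-G(a)+\gamma\mathbf 1$ with the projection onto the unit ball. By Brouwer's theorem this map has a fixed point $a$. Since $G(a)\ne\gamma\mathbf 1$, we must have $\|a\|=1$ and $\gamma\mathbf 1-G(a)=ta$ for some $t>0$. Letting $\gamma\to0$ along a subsequence gives a unit vector $a$ with $G(a)=-ta$ and $t\ge0$.

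Let $p=\|H_K(a)\|^2\ge K/\ell$ and $w=H_K(a)/p$. Then $\langle a,w\rangle=1$, $\|w\|^2=1/p$ and $\|a-w\|^2=(1-p)/p$. By (1),

$$\frac1p\le\|ta+w\|^2\le\|\Delta(\Phi a)-w\|^2\le L^2U^2\,\frac{1-p}{p}.$$

The claim follows from $1-p\le m/\ell$. $\square$

The factor $\sqrt{K/m}$ in Theorem 5 is therefore optimal for every $m$. When $3$ divides $K$, the constant in Theorem 7 is within a factor $1/(1-\rho)$ of the best possible for its output sparsity. Finally, if $U\le1$ and $K\ge36$, no continuous decoder with $K$-sparse output can satisfy the bound $6\mathcal E$ of Theorem 2. A related obstruction for continuous thresholding operators, under a different performance measure, was found by Liu and Barber [8].

## 5. PROOF OF THE MAIN RESULTS

We use the following notation.

- $\|h\|_{[s]}=\|H_s(h)\|$.
- $\|\cdot\|_{(s)}$ is the dual norm, known as the $s$-support norm [9].

We have $\|v\|\le\|v\|_{(s)}$, with equality on $\Sigma_s$. If weights $p_i\in(0,1]$ are given on a set containing $\operatorname{supp}v$ and sum to at most $s$, then

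$$\|v\|_{(s)}^2\le\sum_iv_i^2/p_i. \tag{9}$$

This follows from the Cauchy–Schwarz inequality and $\sum_ip_ih_i^2\le\|h\|_{[s]}^2$.

### 5.1. Preliminary lemmata

**Lemma 9.** *The map $T_m$ is $\sqrt{1+K/m}$-Lipschitz. If $m=\lceil2K/3\rceil$, then also*

$$\|T_m(a)-T_m(a')\|_{(2K-m)}\le\sqrt{5/2}\,\|a-a'\|_{[K+m]}.$$

*Proof.* Fixing the signs, the order of the magnitudes and the position of $\lambda(a)$ in that order covers $\mathbb R^N$ by finitely many closed convex cones. On each cone $T_m$ is linear. By subdividing the segment from $a$ to $a'$, it suffices to prove both bounds for each of these linear maps.

On such a cone, let $S$ index the $K$ largest magnitudes and $B$ the next $m$. After a change of signs, the linear map sends $h$ to the vector $v$ with

$$v_i=h_i-\bar h\quad(i\in S\cup B'),\qquad \bar h=\frac1m\sum_{i\in B}h_i,$$

and $v_i=0$ elsewhere. Here $B'\subset B$, and we can take $|B'|\le m-1$ because $a^*_{K+m}\le\lambda(a)$. Now

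$$\|v_S\|^2\le\big(\|h_S\|+\sqrt K|\bar h|\big)^2\le\Big(1+\frac Km\Big)\big(\|h_S\|^2+m\bar h^2\big),\qquad \|v_{B'}\|^2\le\|h_B\|^2-m\bar h^2 .$$

Consequently

$$\frac m{K+m}\|v_S\|^2+\|v_{B'}\|^2\le\|h\|^2_{[K+m]}, \tag{10}$$

which proves the first claim.

For the second, use the weights $2(K+m)/(5m)\le1$ on $S$ and $2/5$ on $B'$. Their sum is at most $2K-m$ provided that

$$K^2/m+7m/2\le4K+1 .$$

Write $m=2K/3+s$ with $0\le s\le2/3$. Since $m\le K$, we have $K^2/m\le3K/2-3s/2$, so the left side is at most $23K/6+2s$. This is at most $4K+1$ for $K\ge2$, and also for $K=1$, where $s=1/3$. Now (9) and (10) give the claim. $\square$

**Lemma 10.** *Suppose $\alpha\|v\|\le\|\Phi v\|\le\|v\|$ on $\Sigma_{2K}$, where $0<\alpha\le1$, and let $j=\lfloor\alpha^2K/16\rfloor$. Then $\frac\alpha2\|v\|\le\|\Phi v\|\le\sqrt2\|v\|$ on $\Sigma_{2K+2j}$.*

*Proof.* Write $v=H_{2K}(v)+v'$. The two parts are orthogonal and $2K$-sparse, which gives the upper bound. Also $\|v'\|^2\le\frac j{K+j}\|v\|^2\le\frac{\alpha^2}{16}\|v\|^2$. Hence $\|\Phi v\|\ge\frac{3\alpha}4\|v\|-\frac\alpha4\|v\|$. $\square$

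### 5.2. Fixed points at a single scale

To prove Theorem 5, we attach to each threshold level at most one sparse fixed point and then blend these points. We use the firm thresholding function of Gao and Bruce [10]. Uniqueness of sparse stationary points for mildly non-convex penalties is an idea from [11], and the blending is in the spirit of Whitney's partitions of unity. The additional observation is that, however poor the conditioning, some level within a bounded factor of the noise has a fixed point that can be reached from any approximate solution.

Divide $\Phi$, $y$ and $\tau$ by $\sqrt{1+\delta}$. The hypothesis of Lemma 10 then holds with $\alpha^2=(1-\delta)/(1+\delta)$. Take $j$ from that lemma and set

$$\kappa=\frac{\alpha^2}8,\quad q=1-\kappa^2,\quad\varepsilon=\frac{\alpha\kappa^2}{5C_0},\quad\eta=\frac{\varepsilon\kappa^2}{20},\quad P=\Big\lceil\frac{22(1+\kappa)^2}{(\kappa\alpha\eta)^2}\Big\rceil,\quad Q=\frac{2^P}\eta .$$

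These six constants depend only on $\delta$ and $C_0$.

A *scale* is a number $r=2^i$ with $i\in\mathbb Z$. For each scale put $\lambda_r=r/\sqrt{j+1}$ and

$$f_r(t)=\operatorname{sgn}(t)\min\{|t|,\,(1+\kappa)(|t|-\lambda_r)_+\},\qquad F_{r,y}(u)=f_r\big(u+\tfrac12\Phi^T(y-\Phi u)\big),$$

where $f_r$ acts entrywise. The function $f_r$ is $(1+\kappa)$-Lipschitz.

Let $\Sigma^r$ be the closed set of $K$-sparse vectors whose non-zero entries all have magnitude at least $(1+\kappa)\lambda_r/\kappa$. Every $w\in\Sigma^r$ is a fixed point of $F_{r,\Phi w}$.

**Lemma 11.**

*(i) $F_{r,y}$ has at most one fixed point in $\Sigma_{K+j}$. Denote it by $u_r(y)$ when it exists. Whenever both are defined, $\|u_r(y)-u_r(y')\|\le\kappa^{-2}\|y-y'\|$.*

*(ii) If $w\in\Sigma^r$ and $\|y-\Phi w\|\le\kappa^2r$, then $u_r(y)$ exists. The $n$-th iterate of $F_{r,y}$ started at $w$ lies in $\Sigma_{K+j}$ and is within $q^nr$ of $u_r(y)$.*

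*Proof.* For $|A|\le2K+2j$, Lemma 10 gives $\|I-\frac12\Phi_A^T\Phi_A\|\le1-\kappa$ and $\|\frac12\Phi_A^T\|\le1/\sqrt2$. If such a set contains the supports of $u$, $u'$, $F_{r,y}(u)$ and $F_{r,y'}(u')$, then

$$\|F_{r,y}(u)-F_{r,y'}(u')\|\le q\|u-u'\|+\|y-y'\|, \tag{11}$$

because $(1+\kappa)(1-\kappa)=q$ and $1+\kappa\le\sqrt2$. Applying (11) to two fixed points proves (i).

For (ii), consider the closed set

$$X=\{u:\ \|u-w\|\le r,\ |\operatorname{supp}u\setminus\operatorname{supp}w|\le j\}.$$

For $u\in X$, let $a=u+\frac12\Phi^T(y-\Phi u)$, so that

$$a-w=(I-\tfrac12\Phi^T\Phi)(u-w)+\tfrac12\Phi^T(y-\Phi w).$$

Let $J$ be any set of $j+1$ indices outside $\operatorname{supp}w$. Its union with the supports of $u$ and $w$ has at most $K+2j+1\le2K+2j$ elements. Therefore

$$\|a_J\|\le(1-\kappa)r+\kappa^2r<\lambda_r\sqrt{j+1}.$$

Hence at most $j$ entries outside $\operatorname{supp}w$ survive the thresholding. Now (11), with $u'=w$ and $y'=\Phi w$, gives $\|F_{r,y}(u)-w\|\le qr+\kappa^2r=r$. Thus $F_{r,y}$ maps $X$ into itself.

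Any four elements of $X$ have joint support of size at most $K+4j\le2K+2j$. By (11), $F_{r,y}$ is a $q$-contraction on $X$, and Banach's fixed point theorem proves (ii). $\square$

We measure the quality of a fixed point by

$$c_r(y)=\|y-\Phi u_r(y)\|+2\operatorname{dist}(u_r(y),\Sigma^r),\qquad \theta_r(y)=\min\Big\{1,\Big(2-\frac{2c_r(y)}{\varepsilon r}\Big)_+\Big\}.$$

If $u_r(y)$ does not exist, we set $\theta_r(y)=0$.

**Lemma 12.** *Let $w$ be a best fit to $y$.*

*(i) If $\theta_r(y)>0$, then some $w'\in\Sigma^r$ has $\|y-\Phi w'\|<\varepsilon r$. Moreover, $d(y)<\varepsilon r$ and $\|u_r(y)-w\|\le r$.*

*(ii) The function $\theta_r$ is $1/(2\eta r)$-Lipschitz on all of $\mathbb R^M$.*

*(iii) If $d(y)>0$, then $\theta_r(y)=1$ for some scale $r\le Q\,d(y)$.*

*Proof.* (i) Let $w'$ be a point of $\Sigma^r$ nearest to $u_r(y)$. By Lemma 10, $\|y-\Phi w'\|\le c_r(y)<\varepsilon r$. Thus $d(y)<\varepsilon r$ and $\|w'-w\|\le2\varepsilon r/\alpha$. Since also $\|u_r(y)-w'\|<\varepsilon r/2$, the last claim follows.

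(ii) If both fixed points exist, Lemmas 10 and 11 give

$$|c_r(y)-c_r(y')|\le\big(1+(\sqrt2+2)\kappa^{-2}\big)\|y-y'\|\le5\kappa^{-2}\|y-y'\|. \tag{12}$$

This implies the stated bound. Up to symmetry, the only other non-trivial case is that $\theta_r(y)>0$ and $u_r(y')$ does not exist. Take $w'$ from (i). Lemma 11(ii) forces $\|y'-\Phi w'\|>\kappa^2r$. Hence $\|y-y'\|>(\kappa^2-\varepsilon)r\ge2\eta r$, and the bound holds because $0\le\theta_r\le1$.

(iii) Put $b=(1+\kappa)/(\kappa\sqrt{j+1})$. Let $w^{(r)}\in\Sigma^r$ be obtained from $w$ by deleting the entries of magnitude less than $br$. Summing over all scales and using $j+1>\alpha^2K/16$, we obtain

$$\sum_r\frac{\|w-w^{(r)}\|^2}{r^2}=\sum_{i:\,w_i\ne0}w_i^2\sum_{r>|w_i|/b}r^{-2}\le\frac43Kb^2<\frac{22(1+\kappa)^2}{\kappa^2\alpha^2}.$$

So fewer than $P$ scales have $\|w-w^{(r)}\|>\eta r$. Among the first $P$ scales with $r\ge d(y)/\eta$, there is consequently one with $\|y-\Phi w^{(r)}\|\le2\eta r$. This scale satisfies $r\le Qd(y)$.

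By Lemma 11(ii), $u_r(y)$ exists. Since $c_r(\Phi w^{(r)})=0$, inequality (12) gives $c_r(y)\le10\kappa^{-2}\eta r=\varepsilon r/2$. Thus $\theta_r(y)=1$. $\square$

### 5.3. Proof of the Lipschitz bound in Theorem 5

If $d(y)=0$, let $\Delta_0(y)$ be the unique $K$-sparse solution of $\Phi w=y$. Otherwise set

$$\Theta_r(y)=\max_{s\le r}\theta_s(y),\qquad\omega_r(y)=\Theta_r(y)-\Theta_{r/2}(y),\qquad\Delta_0(y)=\sum_{r:\,\omega_r(y)>0}\omega_r(y)\,u_r(y),$$

where $r$ and $s$ run over scales. By Lemma 12, the weights $\omega_r$ are non-negative and sum to one. Furthermore,

$$\omega_r(y)>0\quad\Longrightarrow\quad\theta_r(y)>0\ \text{ and }\ d(y)<r\le Qd(y). \tag{13}$$

So $\Delta_0$ is well defined, and $\|\Delta_0(y)-w\|\le Qd(y)$ for every best fit $w$.

Take $y,y'$ with best fits $w,w'$. Write $t=\|y-y'\|$, $d=d(y)$ and $d'=d(y')$, and assume $d\le d'$. Then $d'\le d+t$ and $\|w-w'\|\le(d+d'+t)/\alpha$.

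If $t\ge d$, then

$$\|\Delta_0(y)-\Delta_0(y')\|\le Q(d+d')+\|w-w'\|\le(3Q+4/\alpha)\,t .$$

Suppose now that $t<d$, so that $d'<2d$. For $s\le d$, both $\theta_s(y)$ and $\theta_s(y')$ vanish. Lemma 12(ii) therefore gives

$$|\omega_r(y)-\omega_r(y')|\le\frac t{\eta d}\qquad\text{for all }r .$$

By (13), only scales in $(d,2Qd]$ carry weight at $y$ or $y'$, and there are at most $2+\log_2Q$ of them. By Lemma 12(i), each fixed point that carries weight, at $y$ or at $y'$, is within $(2Q+4/\alpha)d$ of $w$.

Write $\Delta_0(y)-w$ and $\Delta_0(y')-w$ as weighted sums of the vectors $u_r-w$. On the common weight $\min\{\omega_r(y),\omega_r(y')\}$ use Lemma 11(i). On the excess weight use the bounds just obtained. The result is

$$\|\Delta_0(y)-\Delta_0(y')\|\le\Big[\kappa^{-2}+\frac{(2+\log_2Q)(2Q+4/\alpha)}{\eta}\Big]\,t .$$

Thus $\Delta_0$ satisfies (2) with a constant depending only on $\delta$ and $C_0$. By Lemma 9, the map $\Delta=T_m\circ\Delta_0$ has property (a). $\square$

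### 5.4. Proof of the iteration count in Theorem 5

Let $R=\|y-\Phi z\|$. If $R\le2\tau$, return $z$. Its distance from $\Delta(y)$ is at most $2\tau$ times the Lipschitz constant of $\Delta$, which suffices after enlarging $C$.

Otherwise (5) gives $d(y)\le R\le2C_0d(y)$. Consider the window of scales

$$R/(2C_0)<r\le QR .$$

The number of these scales is bounded in terms of $\delta$ and $C_0$. Below the window $\theta_r(y)=0$, and above it $\omega_r(y)=0$.

For each scale in the window, compute a point $z^r\in\Sigma^r$ nearest to $z$. Projection onto $\Sigma^r$ takes $O(N)$ operations: for each coordinate, compute the saving in squared distance from using the nearest admissible non-zero value instead of zero, and keep up to $K$ largest positive savings. Then test whether

$$\|y-\Phi z^r\|\le\kappa^2r. \tag{14}$$

*Every scale with $\theta_r(y)>0$ passes this test.* Indeed, take $w'$ from Lemma 12(i). Then $R\le2C_0\varepsilon r$, and

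$$\|z-z^r\|\le\|z-w'\|\le(R+\varepsilon r)/\alpha\le3C_0\varepsilon r/\alpha .$$

Hence $\|y-\Phi z^r\|\le5C_0\varepsilon r/\alpha=\kappa^2r$.

For a scale that fails (14), set $\tilde\theta_r=0$, which is the exact value of $\theta_r(y)$. For a scale that passes, apply $F_{r,y}$ to $z^r$ a total of $n$ times. By Lemma 11(ii), the result $\tilde u_r$ is within $q^nr$ of $u_r(y)$. Compute $\tilde\theta_r$ from $\tilde u_r$ in place of $u_r(y)$, and form the corresponding weights $\tilde\omega_r$ on the window. The error in $c_r$ is at most $4q^nr$, so

$$|\tilde\theta_r-\theta_r(y)|\le8q^n/\varepsilon,\qquad|\tilde\omega_r-\omega_r(y)|\le16q^n/\varepsilon .$$

Both weights vanish at scales that fail the test. At scales that pass,

$$\|u_r(y)-z\|\le r+(R+\kappa^2r)/\alpha=O(R).$$

It follows that $z+\sum_r\tilde\omega_r(\tilde u_r-z)$ is within $O(q^nR)$ of $\Delta_0(y)$, with implied constants depending only on $\delta$ and $C_0$. A choice of $n=O(\log(2+R/\tau))$ makes this error at most $\tau$. Applying $T_m$ and using Lemma 9 proves (b). $\square$

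### 5.5. Proof of Corollary 6

By Theorem 5 with $m=K$, it suffices to produce a vector $z$ satisfying (5), with $\tau$ reduced by a constant factor. We may replace $z$ by zero if that lowers the residual, so that $\|y-\Phi z\|\le\|y\|$. Let $w$ be a best fit to $y$. Then $\|\Phi w\|\le\|y\|$, and hence $\|w\|=O(\|y\|)$.

For IHT, Lemma 3 and (3) give

$$\|x^{[n+1]}-w\|\le\varphi\delta_{3K}\|x^{[n]}-w\|+\varphi U d(y).$$

Since $U\le\sqrt2$, this yields

$$\|y-\Phi x^{[n]}\|\le\Big(1+\frac{2\varphi}{1-\varphi\delta_{3K}}\Big)d(y)+\sqrt2\,(\varphi\delta_{3K})^n\|w\| .$$

So (5) holds after $O(\log(2+\|y\|/\tau))$ iterations.

For Basis Pursuit De-Noising, use the radii $\nu=\|y\|,\|y\|/2,\dots$, ending with the first one below $\tau$. Discard infeasible problems, apply $H_K$ to the remaining solutions, and keep the vector with the smallest residual. One radius satisfies $d(y)\le\nu\le2d(y)+\tau$. Theorem 4 and the inequality $\|H_K(u)-w\|\le2\|u-w\|$ show that its residual is $O(d(y)+\tau)$, as required. $\square$

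### 5.6. Proof of Theorem 7

Put $\ell=K+m\le2K$ and $k=2K-m\ge K$, so that $k+\ell=3K$. Let $E=I-\Phi^T\Phi$. For every unit vector $b\in\Sigma_\ell$ and every $v\in\mathbb R^N$, inequality (3) gives

$$\langle b,Ev\rangle\le\|Eb\|_{[k]}\|v\|_{(k)}\le\delta_{3K}\|v\|_{(k)}.$$

Hence $\|Ev\|_{[\ell]}\le\delta_{3K}\|v\|_{(k)}$. Also $\|\Phi^Ty\|_{[\ell]}\le U\|y\|$. By Lemma 9, the update map $G_y(u)=T_m(Eu+\Phi^Ty)$ satisfies

$$\|G_y(u)-G_{y'}(u')\|_{(k)}\le\rho\|u-u'\|_{(k)}+\sqrt{5/2}\,U\|y-y'\| \tag{15}$$

for all $u,u',y,y'$.

Iterating (15) from $u=u'=0$ proves (7), even with $\|\cdot\|_{(k)}$ on the left. A vector $w\in\Sigma_K$ is a fixed point of $G_{\Phi w}$ and has $\|w\|_{(k)}=\|w\|$. So iterating (15) from $u=0$, $u'=w$, with $y'=\Phi w$, proves (8).

Finally, $G_y$ is a contraction and has a unique fixed point $\Delta(y)$. Passing to the limit in (7) and (8) gives (2). Taking $y'=0$ gives $\|\Delta(y)\|_{(k)}\le L\|y\|$. Therefore $\|x^{[n]}(y)-\Delta(y)\|\le\rho^nL\|y\|$. $\square$

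## 6. CONCLUSIONS

The error bound of [1] is a special case of a global Lipschitz inequality that can be achieved at the same order of cost. For any matrix with $\delta_{2K}<1$, logarithmically many thresholding steps turn an accurate decoder into a stable one, to any prescribed tolerance. For $\delta_{3K}<\sqrt{2/5}$, it is enough to change the thresholding rule in IHT. In both cases a bounded Lipschitz constant requires proportionally more than $K$ non-zero entries, and the trade-off obtained is optimal up to a constant. We do not know whether the constant in Theorem 5 can be made polynomial in $C_0/(1-\delta)$.
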